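\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Work-Conserving Two-User Schedulers Can Hide\\ Job Counts over Long Clock Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-come-first-serve (FCFS) scheduler shared by two parties lets one of them learn how many jobs the other issues in each clock period. The usual remedies leave the server idle while jobs wait. We ask how much privacy is available with no idling at all. Jobs have unit size, the user's arrivals are Bernoulli with rate $\lambda$, and a period has $T$ slots. The scheduler knows $\lambda$ and the clock, but not which party is the attacker. For fixed $\lambda<1/2$ and large $T$, we show that the least mutual information leaked per period by a randomized work-conserving scheduler is $1/T$ up to a polylogarithmic factor. FCFS, which has the same average delay, leaks about $\frac12\log T$. The upper bound is achieved by a new policy with four priority classes and holds against adaptive attackers of any rate. For $\lambda\ge1/2$ and attack rates below $1-\lambda$, the least leakage is zero.
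\end{abstract}

\section{Introduction}

When two parties send jobs to one server, each can read the other's activity from its own waiting times. This timing side channel has been used to identify the websites that a DSL subscriber visits, using only ping delays~\cite{dsl}. The standard countermeasures make the server wait. Time division (TDMA) wastes a slot whenever its owner has no job, and batching holds jobs until the end of an interval.

Gong, Kiyavash and Venkitasubramaniam~\cite{gkv} gave an information theoretic model of this channel, in which the secret is the number of jobs that the user issues in each clock period of $T$ slots. They showed that FCFS reveals these counts entirely once the attacker can afford a probe at every clock tick. They also showed that an accumulate-and-serve scheduler approaches full privacy as its added delay grows.

FCFS, however, is only one of many schedulers with minimum average delay. Since all jobs have the same size, every scheduler that never idles while jobs wait has the same backlog. Such a \emph{work-conserving} scheduler may still decide whom to serve when both parties are waiting. We ask what this freedom is worth as $T$ grows. One might expect it to be worth little. Each conflict delays somebody, who then knows that the other party had a job, and a period contains order $T$ conflicts. We show that the conflicts can nevertheless be resolved so that, taken together, they tell each party almost nothing about the other's count.

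\subsection{Related Work}

Kadloor, Kiyavash and Venkitasubramaniam~\cite{kkv} analyze accumulate-and-serve and proportional TDMA under a mean square error metric. Both policies idle. Beams, Kannan and Angel~\cite{ifs} give strong isolation to the clients that request it, while preserving performance for the others.

The two closest studies of work-conserving schedulers reach negative conclusions. Kadloor and Kiyavash~\cite{kk} let the attacker issue arbitrarily small jobs. They find that round robin is then the most private work-conserving policy, and that it leaks substantially. Gong and Kiyavash~\cite{gk} keep unit jobs and bound the leakage of deterministic work-conserving schedulers from below, when the secret is the exact arrival sequence ($T=1$). We know of no earlier work-conserving scheduler that protects both parties with leakage per period bounded in $T$.

Two ingredients of our construction are classical. One is thinning with a Beta-distributed probability, as in a P\'olya urn. The other is a discrete form of the fact that, for a Brownian motion $B$, the process $B_t-\int_0^t B_s\,ds/s$ on $[0,1]$ is independent of $B_1$~\cite{jy}. The battery policies of Li, Khisti and Mahajan~\cite{lkm} similarly keep a hidden state independent of a visible output.

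We obtain the following results in the model of~\cite{gkv}, for schedulers that know $\lambda$ and the clock and must protect whichever party is the user.
\begin{itemize}
\item For $\lambda<1/2$ and every $T$, each work-conserving scheduler leaks at least $2\lambda^4(1-2\lambda)^2/T$ nats per period, even with randomization and unlimited memory.
\item For $\lambda<1/2$ and $T\ge T_0(\lambda)$, a randomized work-conserving policy, \emph{demote-and-serve}, leaks at most $(\log T)^C/T$, where $C$ is an absolute constant. The guarantee of~\cite{gkv} for accumulate-and-serve reaches this level only when jobs are buffered for about $T^2$ slots, up to logarithmic factors.
\item For $\lambda\ge1/2$, a work-conserving scheduler has zero leakage against attackers of rate below $1-\lambda$.
\end{itemize}

Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bound and treats $\lambda\ge1/2$. Section~\ref{sec:das} presents and analyzes demote-and-serve, and Section~\ref{sec:con} concludes. Two technical proofs are in the Appendix.

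\section{Problem Formulation}
\label{sec:model}

Logarithms are natural, $\mathbf X^n$ stands for $(X_1,\dots,X_n)$, and $|v|$ is the number of ones in a binary word $v$.

\subsection{System Model}

In slot $t=1,2,\dots$, party 1 issues $a_t\in\{0,1\}$ jobs and party 2 issues $b_t\in\{0,1\}$ jobs. The scheduler then serves at most one waiting job, possibly one that has just arrived. It sees who owns each job, and it may use the entire past and private randomness. Under any work-conserving scheduler the total backlog satisfies
\begin{equation}
q_t=(q_{t-1}+a_t+b_t-1)_+,\qquad q_0=0.
\label{eq:q}
\end{equation}
For given arrivals, the total waiting time is therefore the same as under FCFS.

One party is the \emph{user}, whose arrivals are i.i.d.\ Bernoulli$(\lambda)$ with $0<\lambda<1$. Let $X_k$ be the number of the user's jobs in the $k$th period, which consists of slots $(k-1)T+1,\dots,kT$. The other party is the \emph{attacker}. It knows the policy, and it chooses each arrival as a function of a private random seed and of the earlier slots in which it was served. An \emph{attack} is a choice of party together with such a strategy. It is \emph{admissible} if its upper long-run rate is almost surely below $1-\lambda$.

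The scheduler knows $\lambda$, $T$ and the period boundaries. As in~\cite{kkv}, it does not know which party is the attacker. If it did, it could close the channel by giving the attacker strict priority.

\subsection{Privacy Metric}

Let $O_n$ record the slots among the first $nT$ in which the attacker issued a job, and those in which it was served.

\begin{definition}
The \emph{leakage} of a scheduler is
\[
\mathcal L^T=\sup_{\text{admissible attacks}}\ \limsup_{n\to\infty}\frac1n I(\mathbf X^n;O_n).
\]
Its \emph{privacy} is the equivocation rate $\mathcal P^T=H(X_1)-\mathcal L^T$.
\end{definition}

TDMA has $\mathcal L^T=0$. By~\cite{gkv}, FCFS has $\mathcal L^T=H(X_1)=\frac12\log T+O(1)$ for $T>1/(1-\lambda)$.

\begin{remark}
In~\cite{gkv} the attacker also sees the departure times of jobs still waiting at slot $nT$. This changes none of our results. The lower bound only becomes easier. The upper bounds are proved conditionally on the seed, for schedulers whose memory at the end of period $n$ takes polynomially many values in $n$. Everything seen afterwards adds only $O(\log n)$ nats about $\mathbf X^n$.
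\end{remark}

\section{Information Leakage in Work-Conserving Schedulers}
\label{sec:lower}

\subsection{Attack Strategy}

For $\lambda<1/2$, the attacker can imitate a user by issuing an independent Bernoulli$(\lambda)$ stream. This attack is admissible, and the system has the same law whichever party mounts it. We show that one of the two parties then learns something from the first slots of the periods alone.

\subsection{A Lower Bound on Leakage}

\begin{lemma}
\label{lem:cov}
Let $X$ be binomial $B(T,\lambda)$, let $O$ be any observation, and let $f$ be a function of $O$ with $\Var f\le1/4$. Then
\[
I(X;O)\ge\frac2T\Var\big(\E[X|O]\big)\ge\frac8T\Cov(X,f)^2 .
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma gives $\log\E e^{\theta(X-\lambda T)}\le T\theta^2/8$. By the variational formula for relative entropy, every law $P$ satisfies $D(P\|P_X)\ge2(\E_PX-\lambda T)^2/T$. Averaging over the conditional laws given $O$ proves the first inequality. The second is Cauchy--Schwarz.
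\end{proof}

\begin{theorem}
\label{thm:lower}
If $\lambda<1/2$, then for every $T\ge1$ every work-conserving scheduler has
\[
\mathcal L^T\ge\frac{2\lambda^4(1-2\lambda)^2}{T}.
\]
\end{theorem}
\begin{proof}
Let both parties be independent Bernoulli$(\lambda)$. The chain~\eqref{eq:q} moves up with probability $\lambda^2$ and, when positive, down with probability $(1-\lambda)^2$. It is monotone and starts at zero, so it is dominated by its stationary version. Hence $\Pr(q_t=0)\ge(1-2\lambda)/(1-\lambda)^2$ for all $t$.

Let $t$ be the first slot of period $k$. Let $y_i$ indicate that party $i$ is served in that slot, and let $X_k^{(i)}$ be party $i$'s count. Party 1 observes $f_1=y_1(a_t-\lambda)$ and party 2 observes $f_2=y_2(b_t-\lambda)$. Both have variance at most $1/4$ and are independent of the later arrivals. Work conservation gives
\[
y_1+y_2=1-\mathbf 1\{q_{t-1}=0\}(1-a_t)(1-b_t).
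\]
Consequently
\[
\Cov(f_1,X^{(2)}_k)+\Cov(f_2,X^{(1)}_k)
=\E\big[(y_1+y_2)(a_t-\lambda)(b_t-\lambda)\big]
=-\lambda^2(1-\lambda)^2\Pr(q_{t-1}=0).
\]
The squares of the two covariances thus sum to at least $\lambda^4(1-2\lambda)^2/2$. Since the counts are independent,
\begin{equation}
I(\mathbf X^n;O_n)\ge\sum_{k=1}^nI(X_k;O_n).
\label{eq:super}
\end{equation}
By Lemma~\ref{lem:cov}, the values of $I(\mathbf X^n;O_n)/n$ for the two choices of attacker sum to at least $4\lambda^4(1-2\lambda)^2/T$. One of them has upper limit at least half of this.
\end{proof}

\subsection{Heavy Users Can Have Full Privacy}

When $\lambda\ge1/2$, imitation is no longer admissible.

\begin{theorem}
\label{thm:heavy}
Let $\lambda\ge1/2$. The work-conserving scheduler that gives priority to the party that has issued fewer jobs so far, with ties going to party 1, has $\mathcal L^T=0$ for every $T$.
\end{theorem}
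\begin{proof}
Let $F_t$ indicate that the attacker has a waiting job in slot $t$ and is not served. Its rate is below $1-\lambda\le\lambda$, so almost surely it has priority from some slot on. Hence $\Pr(F_t=1)\to0$. The seed and the $F_t$ determine $O_n$, so $I(\mathbf X^n;O_n)\le\sum_{t\le nT}H(F_t)=o(n)$.
\end{proof}

\begin{remark}
This scheduler is deterministic. The positive lower bound stated in~\cite[Theorem 4.7]{gk} therefore cannot cover schedulers whose priorities depend in this way on the whole arrival history.
\end{remark}

\section{A Demote-and-Serve Scheduler}
\label{sec:das}

Fix $\lambda<1/2$, let $T$ be large, and put $m=\lceil\log^2T\rceil$. We write $\tO(y)$ for a quantity of modulus at most $C_\lambda m^{C}y$, with $C$ absolute. A quantity is \emph{negligible} if it is $O(T^{-c})$ for every $c$. All bounds are uniform over attacks and histories.

Divide each period into $K=\lfloor T/m\rfloor$ blocks of lengths $\ell_1,\dots,\ell_K\in[m,2m)$. The first and last are the \emph{edge blocks}. A party is \emph{bursty} in a slot if, for some $s\ge m$, it has issued at least $s/2$ jobs in the last $s$ slots. This window includes the current slot and may reach into earlier periods. The scheduler can track burstiness by storing the last $m$ arrivals and the largest excess over $s/2$.

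Each arriving job creates a token, which the scheduler secretly labels \emph{regular} or \emph{demoted}. We use the same words for the job itself.
\begin{itemize}
\item \emph{Party 1.} At the start of each period, draw a fresh $\eta\sim\mathrm{Beta}(m,m^5)$. Outside the edge blocks, demote each job independently with probability $\eta$. In the edge blocks, demote none.
\item \emph{Party 2.} In the $t$th slot of a period, let $S_t$ be party 2's count in the period up to and including that slot. Put $\beta_t=\sqrt{m/t}$ and $\mu_t=(\lambda-\beta_t)_+$. If $|S_t/t-\lambda|\le\beta_t$, demote an arriving job with probability $1-t\mu_t/S_t$. Otherwise do not demote it.
\item \emph{Service.} Remove a token from the first nonempty class in the order
\[
\text{1-regular},\qquad\text{2-regular},\qquad\text{1-demoted},\qquad\text{2-demoted},
\]
and serve the oldest job of the party that owns it. In slots where party 2 is bursty, exchange the last two classes.
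\end{itemize}
The scheduler is work-conserving. However party 2 behaves, its demotion probability in the $t$th slot of a period is at most
\begin{equation}
\min\{1,\,2\beta_t/\lambda\}.
\label{eq:r}
\end{equation}

The two labeling rules make each party's regular stream nearly independent of its count. The difficulty is that only one class can be last, so party 2's demoted jobs can be delayed by party 1's demoted jobs. By~\eqref{eq:r} these delays are rare, and party 2 is not told which of its delays they are. We will show that this is enough.

\begin{lemma}
\label{lem:burst}
The probability that the user is bursty in a given slot is negligible. If neither party is bursty in slot $t$, then $q_{t-s}=0$ for some $1\le s\le m$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality the probability is at most $\sum_{s\ge m}e^{-2s(1/2-\lambda)^2}$. For the second claim, take the least $s\ge1$ with $q_{t-s}=0$, and suppose $s>m$. The server worked in all $s-1$ slots preceding $t$ and still had a job left, so at least $s$ jobs arrived in them. One party issued at least $s/2$ of these and is bursty.
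\end{proof}

The seed is independent of $\mathbf X^n$, so conditioning on it can only increase $I(\mathbf X^n;O_n)$. From now on we take the attacker to be deterministic, and we place no restriction on its rate.

\subsection{The Privacy of Party 2}

\begin{lemma}
\label{lem:two}
If party 2 is the user, then $I(\mathbf X^n;O_n)/n$ is negligible, uniformly in $n$.
\end{lemma}
\begin{proof}
Consider one period, and let $b'_t$ indicate a regular arrival of party 2. Put $b''_t=b'_t$ if $|S_t/t-\lambda|\le\beta_t$, and otherwise let $b''_t$ be a fresh Bernoulli$(\mu_t)$ variable. Condition on $S_t,\dots,S_T$ and $b''_{t+1},\dots,b''_T$. By exchangeability, $b_t=1$ with probability $S_t/t$, so $b''_t=1$ with probability $\mu_t$ in either case. Backward induction shows that $b''$ is independent of $S_T$. Moreover $\Pr(b'\ne b'')\le2Te^{-2m}$. By Fano's inequality, $I(S_T;b')\le H(b'|b'')$ is negligible.

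Let $F_t$ indicate that a 2-demoted token is served in slot $t$ while a 1-demoted token waits. This requires party 2 to be bursty, so $H(F_t)$ is negligible. The evolution of the three classes other than 2-demoted, and hence $O_n$, is determined by $b'$, $F$ and the randomness used to label party 1. That randomness is independent of party 2's arrivals and labels, which are i.i.d.\ across periods. Thus
\[
I(\mathbf X^n;O_n)\le nI(S_T;b')+\sum_{t\le nT}H(F_t).\qedhere
\]
\end{proof}

\subsection{The Privacy of Party 1}

Now let party 1 be the user. An \emph{overtaking} occurs when a 1-demoted token is served while party 2 has a token waiting. Let $U_t=1$ if slot $t$ has a regular arrival of party 1 or an overtaking, and let $U_t=0$ otherwise. Since 1-regular tokens are served on arrival, party 2 is served exactly when it has a waiting job and $U_t=0$. We may therefore give the attacker the bits $U_t$ in place of its observations.

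We first replace these bits by a version with short memory. Fix a period and the values of $U$ before it. In the \emph{local model}, the attacker receives the following bits $V=(V_1,\dots,V_T)$ during this period. In block 1, $V_t$ indicates an arrival of party 1. In block $j\ge2$, $V_t$ is defined like $U_t$, but in a copy of the system that starts empty at the beginning of block $j-1$. All copies use the same arrivals and labels, and they compute party 2's burstiness from its whole history. Write $X$ for the user's count in the period. The local model has two properties.
\begin{itemize}
\item[(P1)] Given party 2's arrivals, block $j$ of $V$ is determined by party 1's arrivals and by the labels in blocks $j-1$ and $j$.
\item[(P2)] The ones of $V$ in block $j$ are party 1's regular arrivals and the overtakings. The number of overtakings is at most the number of demoted jobs of party 1 in blocks $j-1$ and $j$. There are none unless party 2 has a demoted job in one of these blocks.
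\end{itemize}

\begin{lemma}
\label{lem:local}
Suppose that $I(X;V)\le\epsilon$ in the local model for every attack and history. Then $I(\mathbf X^n;O_n)/n$ exceeds $\epsilon$ by at most a negligible amount.
\end{lemma}
\begin{proof}
Let $W_k$ be the word $U$ in period $k$. Let $W_k'$ be the word $V$ generated from the same history, user arrivals and scheduler randomness. Suppose that the user is never bursty in period $k$ and that the two words agree before slot $t$. Then party 2's arrivals and labels agree up to slot $t$.

If party 2 is bursty in slot $t$, neither model has an overtaking. Otherwise, by Lemma~\ref{lem:burst}, the true system was empty at the end of one of the previous $m$ slots. In block $j\ge2$ the copy was empty then too, by monotonicity of~\eqref{eq:q}, and the two agree from then on. In block 1 all waiting tokens arrived in edge blocks, so there is no overtaking. In each case $U_t=V_t$.

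Hence $\Pr(W_k\ne W_k')$ is negligible, and by Fano's inequality so is $H(W_k|W_k')$. Given $\mathbf W^{k-1}$, the pair $(X_k,W'_k)$ is independent of the other counts. Therefore
\[
I(\mathbf X^n;O_n)\le\sum_{k=1}^nI(\mathbf X^n;W_k|\mathbf W^{k-1})
\le\sum_{k=1}^n\Big(I(X_k;W'_k|\mathbf W^{k-1})+H(W_k|W_k')\Big).\qedhere
\]
\end{proof}

We study the local model through a generating function. Let $\tau$ list party 1's arrivals and labels in the period. Give a slot weight $1$ if party 1 issues no job, $u$ if it issues a regular job, and $w$ if it issues a demoted job. In the edge blocks, a job has weight $u+w$ instead. The weight of $\tau$ is the product over slots. For $v\in\{0,1\}^T$ put
\[
G_v(u,w)=\sum_\tau\mathrm{weight}(\tau)\Pr(V=v\,|\,\tau).
\]
With $[z^x]$ denoting coefficient extraction,
\begin{equation}
\Pr(V=v\,|\,X=x,\eta)=\binom Tx^{-1}[z^x]\,G_v\big((1-\eta)z,\eta z\big).
\label{eq:coef}
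\end{equation}
Let $G^{(j)}_v$ be the corresponding sum for the first $j$ blocks, and let $v^{(j)}$ be block $j$ of $v$. Without overtakings, $G_v$ would equal $u^{|v|}(1+w)^{T-|v|}$. The next lemma bounds the correction in terms of
\[
\rho_j=\min\Big\{1,\frac{6m}{\lambda\sqrt j}\Big\},
\qquad\text{for which}\quad\sum_j\rho_j=\tO(\sqrt T),\quad\sum_j\rho_j^2=\tO(1).
\]
By~\eqref{eq:r}, party 2 has a demoted job in block $j$ with probability at most $\rho_j$.

\begin{lemma}
\label{lem:factor}
There is $w_*=\Theta(m^{-3})$ such that on $\mathcal D=\{(u,w)\in\mathbb C^2:|u|>\lambda/2,\ |w|<w_*\}$, for every $v$ and $j$,
\[
G^{(j)}_v(u,w)=\prod_{i\le j}u^{|v^{(i)}|}(1+w)^{\ell_i-|v^{(i)}|}e^{g_i(u,w)}.
\]
Each $g_i$ is holomorphic, is real at real points, and depends only on the first $i$ blocks of $v$. Moreover $|g_i|\le\rho_i$ for $1<i<K$, and $|g_1|,|g_K|\le2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:factor}.
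\end{proof}

Put $g=\sum_jg_j$ and change coordinates to $(\theta,w)$, where $u=(1+w)e^\theta$. Then
\begin{equation}
G_v=(1+w)^Te^{\theta|v|+g}.
\label{eq:G}
\end{equation}
Let $z_0=\lambda/(1-\lambda)$ and $J=[\frac12m^{-4},2m^{-4}]$. For $\eta\in J$, the \emph{base point} $(\theta_\eta,w_\eta)$ is the real point with $u=(1-\eta)z_0$ and $w=\eta z_0$. For large $T$, the polydisc of radius $w_*/2$ around it corresponds to points of $\mathcal D$.

Although our bound on $g$ is only $\tO(\sqrt T)$, its derivative in $w$ at fixed $\theta$ is typically much smaller. This derivative measures what the attacker sees of the demoted stream.

\begin{lemma}
\label{lem:score}
There is $M=\tO(1)$ such that, except with negligible probability, $\eta\in J$ and $v=V$ satisfies
\begin{equation}
|\partial_wg(\theta_\eta,w_\eta)|\le M,\qquad\big||v|-(1-\eta)\lambda T\big|\le M\sqrt T.
\label{eq:typ}
\end{equation}
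\end{lemma}
\begin{proof}
A $\mathrm{Beta}(i,i')$ variable with integer parameters is the $i$th smallest of $i+i'-1$ independent uniforms. Chernoff's bound therefore gives $\Pr(\eta\notin J)=e^{-\Omega(m)}$. Condition on $\eta\in J$.

For real $u,w>0$, dividing $G_v^{(j)}$ by $(1+u+w)^{\ell_1+\dots+\ell_j}$ gives a probability law for the first $j$ blocks of $V$. These laws are consistent in $j$, and at the base point they are the true ones. Since $1+u+w=(1+w)(1+e^\theta)$, the conditional probability of $v^{(j)}$ given the earlier blocks is
\[
e^{\theta|v^{(j)}|}(1+e^\theta)^{-\ell_j}e^{g_j}.
\]
Sum this over $v^{(j)}$ and differentiate in $w$. It follows that the variables $\partial_wg_j(\theta_\eta,w_\eta)$ are martingale differences. By Cauchy's estimate they are bounded by $2\rho_j/w_*$, or by $4/w_*$ in the edge blocks. The squares of these bounds sum to $\tO(1)$, so Azuma's inequality gives the first claim.

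The number of regular jobs of party 1 has mean $(1-\eta)\lambda T+O(m)$. Except with negligible probability, it is within $\sqrt{mT}$ of its mean, and party 2 has at most $\sum_t2\beta_t/\lambda+\sqrt{mT}=\tO(\sqrt T)$ demoted jobs. Both statements follow from Azuma's inequality, the second using~\eqref{eq:r}. By (P2), there are at most $4m$ overtakings per demoted job of party 2. This gives the second claim.
\end{proof}

Call $v$ \emph{typical} if~\eqref{eq:typ} holds for some $\eta\in J$, and fix one such value $\eta_v$. A typical word is about equally likely under all plausible counts, in the following sense.

\begin{lemma}
\label{lem:flat}
There is $\delta=\tO(T^{-1/2})$ with $\delta\ge2M/(\lambda\sqrt T)$ such that every typical $v$ has a constant $c_v>0$ with
\[
\Pr\big(V=v,\ |\eta-\eta_v|\le\delta\ \big|\ X=x\big)=c_v\big(1+\tO(T^{-1/2})\big)
\]
for all integers $x$ with $|x-\lambda T|\le\sqrt{mT}$. The error is uniform in $v$ and $x$.
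\end{lemma}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

\subsection{Demote-and-Serve Is Optimal up to Logarithms}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for $\lambda<1/2$ and $T\ge T_0(\lambda)$, demote-and-serve has $\mathcal L^T\le(\log T)^C/T$. The bound also holds against attacks that are not admissible. Consequently
\[
\frac{2\lambda^4(1-2\lambda)^2}{T}\ \le\ \inf_{\text{\rm work-conserving}}\mathcal L^T\ \le\ \frac{(\log T)^C}{T}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} and Lemmas~\ref{lem:two} and~\ref{lem:local}, it suffices to show that $I(X;V)=\tO(1/T)$ in the local model. Let $\mathcal E$ be the event that $V$ is typical, $|\eta-\eta_V|\le\delta$ and $|X-\lambda T|\le\sqrt{mT}$. Two values of $\eta$ satisfying~\eqref{eq:typ} for the same $v$ differ by at most $2M/(\lambda\sqrt T)$. Hence $\Pr(\mathcal E^c)$ is negligible, by Lemma~\ref{lem:score} and Hoeffding's inequality.

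By Lemma~\ref{lem:flat}, the law of $(X,V)$ given $\mathcal E$ has density $1+\tO(T^{-1/2})$ with respect to a product law. Mutual information is at most the relative entropy to any product law, and relative entropy is at most the $\chi^2$-divergence. So $I(X;V|\mathcal E)=\tO(1/T)$, and
\[
I(X;V)\le H(\mathbf 1_{\mathcal E})+I(X;V|\mathcal E)+\Pr(\mathcal E^c)\log(T+1)=\tO(1/T).\qedhere
\]
\end{proof}

The theorem also controls the mean square error, which is the metric used in~\cite{kkv,kk}. An attacker who observes nothing has error $T\lambda(1-\lambda)$.

\begin{corollary}
Under demote-and-serve with $\lambda<1/2$ and $T\ge T_0(\lambda)$, every attack satisfies
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\E\big(X_k-\E[X_k|O_n]\big)^2\ge T\lambda(1-\lambda)-\tfrac12(\log T)^C.
\]
\end{corollary}
\begin{proof}
The $k$th error is $T\lambda(1-\lambda)-\Var(\E[X_k|O_n])$. Apply Lemma~\ref{lem:cov}, inequality~\eqref{eq:super} and Theorem~\ref{thm:main}.
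\end{proof}

\section{Conclusion}
\label{sec:con}

With unit jobs and a Bernoulli user of known rate, hiding the counts over long clock periods requires no added average delay. For $\lambda<1/2$, the best work-conserving scheduler leaks $T^{-1+o(1)}$ nats per period.

The guarantee concerns the counts on the clock that the scheduler is given. For $\lambda<1/2$, finer timing still leaks at a positive rate, as Theorem~\ref{thm:lower} with $T=1$ shows it must. The delay matches that of FCFS on average over all jobs, not for each job or each party. Our upper bound is asymptotic, and the threshold $T_0$ in its proof is very large. We leave open whether the logarithmic factor can be removed and whether the result extends to more than two parties.

\appendices

\section{Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

Fix $v$. It determines the attacker's arrivals, and by causality $\Pr(V=v\,|\,\tau)$ can be computed with these arrivals held fixed. Party 2's demotions are then independent, with fixed probabilities. Put
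\[
\kappa=\frac1{112},\qquad B=1+\frac{8m}\lambda,\qquad\Lambda=\frac B\kappa,\qquad w_*=\frac{\kappa}{2m\Lambda B}.
\]

\emph{Step 1: A recursion over blocks.} A \emph{configuration} $\gamma$ of a block lists party 1's arrivals and the labels of both parties in it. Let $k(\gamma)$ be the number of demoted jobs of party 1, and call $\gamma$ \emph{marked} if party 2 has a demoted job. For a complex measure on configurations put $\|\nu\|=\sum_\gamma|\nu(\gamma)|\Lambda^{k(\gamma)}$.

Let $Z_j=u^{|v^{(j)}|}(1+w)^{\ell_j-|v^{(j)}|}$, except that $Z_j=(u+w)^{|v^{(j)}|}$ in the edge blocks. Let $p_j(\gamma)$ be the product of the slot weights and the probability of party 2's labels, divided by $Z_j$. Let $\pi_j$ be the restriction of $p_j$ to configurations in which party 1's regular arrivals are exactly the ones of $v^{(j)}$. Then $\pi_j$ has total mass $1$, and
\[
\|\pi_j\|\le\Big(\frac{1+\Lambda|w|}{1-|w|}\Big)^{2m}\le2.
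\]
Its restriction to marked configurations has norm at most $2\rho_j$.

Using (P1), put $R_j(\gamma,\gamma')=p_j(\gamma')$ if configurations $\gamma,\gamma'$ of blocks $j-1,j$ produce $v^{(j)}$, and $R_j(\gamma,\gamma')=0$ otherwise. Define $\nu_1=\pi_1$ and $\nu_j=\nu_{j-1}R_j$. The total mass of $\nu_j$ is
\[
\Phi_j=G^{(j)}_v/(Z_1\cdots Z_j).
\]

\emph{Step 2: The effect of overtakings.} Put $\Delta_j(\gamma,\gamma')=R_j(\gamma,\gamma')-\pi_j(\gamma')$, and write $k=k(\gamma)$ and $k'=k(\gamma')$. Suppose this entry is nonzero, in which case it equals $\pm p_j(\gamma')$. The pair then produces an overtaking, so by (P2) we have $k+k'\ge1$ and one of $\gamma,\gamma'$ is marked. Also, party 1's regular arrivals in $\gamma'$ are obtained from the ones of $v^{(j)}$ by at most $k+k'$ deletions.

Each deletion has at most $2m$ positions and multiplies the modulus of the weight by at most $4/\lambda$. The sum over deletions is therefore at most $B^{k+k'}$. The $k'$ demoted jobs contribute at most $(2m|w|)^{k'}$, and the power of $1+w$ in $Z_j$ contributes at most $2$. Thus
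\begin{equation}
\sum_{\gamma'}|\Delta_j(\gamma,\gamma')|\Lambda^{k'}
\le2\sum_{k':\,k+k'\ge1}B^{k+k'}(2m|w|\Lambda)^{k'}
\le2\Lambda^k\sum_{k':\,k+k'\ge1}\kappa^{k+k'}\le4\kappa\Lambda^k.
\label{eq:Delta}
\end{equation}
If $\gamma$ is unmarked, then $\gamma'$ must be marked, and the bound gains a factor $\rho_j$.

\emph{Step 3: Induction.} Let $\Phi_0=1$, $\xi_1=0$ and $\xi_j=\nu_{j-1}\Delta_j$, so that $\nu_j=\Phi_{j-1}\pi_j+\xi_j$. We claim that
\begin{equation}
\|\xi_j\|\le\tfrac12\rho_j|\Phi_{j-1}|.
\label{eq:ind}
\end{equation}
Assume this for $j-1$. Then $|\Phi_{j-2}|\le2|\Phi_{j-1}|$. We have $\xi_j=\Phi_{j-2}\pi_{j-1}\Delta_j+\xi_{j-1}\Delta_j$ and $\rho_{j-1}\le2\rho_j$, so Step 2 gives
\[
\|\xi_j\|\le4\kappa(2\rho_{j-1}+2\rho_j)|\Phi_{j-2}|+4\kappa\|\xi_{j-1}\|
\le28\kappa\rho_j|\Phi_{j-2}|\le\tfrac12\rho_j|\Phi_{j-1}|.
\]
This proves~\eqref{eq:ind}. Hence $\Phi_j\ne0$ and $|\Phi_j/\Phi_{j-1}-1|\le\rho_j/2$ on $\mathcal D$.

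For $1<j<K$, take $g_j$ to be the principal logarithm of $\Phi_j/\Phi_{j-1}$, which has modulus at most $\rho_j$. In an edge block, add to this logarithm the term
\[
|v^{(j)}|\log(1+w/u)-(\ell_j-|v^{(j)}|)\log(1+w),
\]
which has modulus at most $1$. \qed

\section{Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

Fix a typical $v$, and let $(\theta_0,w_0)$ be the base point of $\eta_v$. We show that the overtakings act, to sufficient accuracy, only by changing the apparent number of regular jobs.

\emph{Step 1: Linearization.} By Lemma~\ref{lem:factor}, $g=\tO(\sqrt T)$ on $\mathcal D$. By Cauchy's estimates, the same holds for its first and second derivatives within distance $w_*/4$ of the base point. Let $\alpha$ be an integer nearest to $\partial_\theta g(\theta_0,w_0)$, and put
\[
A=|v|+\alpha=(1-\eta_v)\lambda T+\tO(\sqrt T),\qquad N=T-A.
\]
Then~\eqref{eq:G} reads
\begin{equation}
G_v=c\,u^A(1+w)^Ne^{\varepsilon},\qquad\varepsilon=g-g(\theta_0,w_0)-\alpha(\theta-\theta_0),
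\label{eq:lin}
\end{equation}
where $c>0$ depends only on $v$. At the base point, $\varepsilon=0$, $|\partial_\theta\varepsilon|\le1/2$ and $|\partial_w\varepsilon|\le M$. At distance $d\le w_*/4$, Taylor's theorem gives
\begin{equation}
\varepsilon=\tO(d+\sqrt T\,d^2)=\tO(T^{-1/2}+\sqrt T\,d^2).
\label{eq:eps}
\end{equation}
This also holds at points of $\mathcal D$ with $w_*/4<d=O(1)$, because there $\varepsilon=\tO(\sqrt T)$ and $1/d=\tO(1)$.

Now choose $\delta=\tO(T^{-1/2})$, at least $2M/(\lambda\sqrt T)$, so that for all typical $v$ and all $x$ in the stated range,
\begin{equation}
\Big|\frac{x-A+m}{x+m+m^5}-\eta_v\Big|+\frac m{\sqrt T}\le\delta.
\label{eq:delta}
\end{equation}
This is possible because $x-A=\eta_v\lambda T+\tO(\sqrt T)$.

\emph{Step 2: Coefficient extraction.} Fix $x$, and fix $\eta$ with $|\eta-\eta_v|\le\delta$. Put
\[
p=\frac{x-A}N=\Theta(m^{-4}),\qquad\sigma^2=Np(1-p)=\Theta(T/m^4),\qquad r=\frac{p}{\eta(1-p)}.
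\]
Since $p/(1-p)=(x-A)/(T-x)$, we have $r=z_0+\tO(T^{-1/2})$. We apply Cauchy's formula on the circle $z=re^{i\phi}$, $|\phi|\le\pi$. The point $((1-\eta)z,\eta z)$ lies in $\mathcal D$. With $\theta$ chosen continuously in $\phi$ and real at $\phi=0$, its distance from the base point is $O(|\phi|)+\tO(T^{-1/2})$. By~\eqref{eq:eps}, $\varepsilon=\tO(T^{-1/2}+\sqrt T\phi^2)$ on the whole circle.

On this circle, $u^A(1+w)^Nz^{-x}$ is a positive constant times
\[
\chi(\phi)=(1-p+pe^{i\phi})^Ne^{-iNp\phi},\qquad\text{and}\qquad|\chi(\phi)|\le e^{-2\sigma^2\phi^2/\pi^2}.
\]
The integral $\frac1{2\pi}\int\chi\,d\phi$ is the probability that a $B(N,p)$ variable equals its integer mean. By Stirling's formula it is $\Theta(1/\sigma)$. Since $|e^\varepsilon-1|\le|\varepsilon|e^{|\varepsilon|}$ and $\tO(\sqrt T)=o(\sigma^2)$,
\[
\int_{-\pi}^\pi|\chi|\,|e^\varepsilon-1|\,d\phi
=\tO\Big(\frac1{\sqrt T\,\sigma}+\frac{\sqrt T}{\sigma^3}\Big)=\frac{\tO(T^{-1/2})}\sigma.
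\]
So dropping $e^\varepsilon$ from~\eqref{eq:lin} changes the coefficient of $z^x$ by a factor $1+\tO(T^{-1/2})$. By~\eqref{eq:coef},
\begin{equation}
\Pr(V=v\,|\,X=x,\eta)=c\binom Tx^{-1}\binom{T-A}{x-A}\eta^{x-A}(1-\eta)^A\big(1+\tO(T^{-1/2})\big).
\label{eq:llt}
\end{equation}

\emph{Step 3: Averaging over $\eta$.} The variable $\eta$ is independent of $X$, with density proportional to $\eta^{m-1}(1-\eta)^{m^5-1}$. The product of this density and the main term of~\eqref{eq:llt} is proportional to the $\mathrm{Beta}(x-A+m,A+m^5)$ density. By~\eqref{eq:delta}, the window $|\eta-\eta_v|\le\delta$ contains all points within $m/\sqrt T$ of the mean of this law. Its mass outside the window is negligible, by the order statistic representation and Hoeffding's inequality. We may therefore integrate the main term over all of $[0,1]$.

Up to a factor $1+\tO(T^{-1/2})$ and a factor independent of $x$, the probability in the lemma is thus
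\[
\frac{x!}{(x-A)!}\cdot\frac{(x-A+m-1)!}{(x+m+m^5-1)!}
=\frac{\prod_{i=1}^{m-1}(x-A+i)}{\prod_{i=1}^{m+m^5-1}(x+i)}.
\]
Since $x-A=\Theta(T/m^4)$, the right side has logarithmic derivative $O(m^5/T)$ in $x$. Over the range $|x-\lambda T|\le\sqrt{mT}$ it is therefore constant up to a factor $1+\tO(T^{-1/2})$. \qed

\end{document}
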